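# Covariance-Adaptive Distributed Mean Estimation with User-Level Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider $n$ users, each holding $m$ samples from a distribution on $\mathbb R^d$ with covariance $V$. Known guarantees for estimating an unstructured mean under user-level $\epsilon$-local differential privacy give squared error at least of order $d\operatorname{tr}V/(nm\epsilon^2)$, which is optimal in the worst case. In this paper, we replace $d\operatorname{tr}V$ by $(\operatorname{tr}V^{1/2})^2$, which can be $d$ times smaller, without knowing $V$. Our bound has two further terms: one is at most a logarithmic factor times the first, and the other involves only the eigenvalues of $V$ beyond the first $\Theta(m)$. The protocol needs $\tilde{\mathcal O}(d/\epsilon^2)$ users, each sending one bit. We prove a matching lower bound for every Gaussian covariance. We also show that, with so few users, attaining this rate for all covariances requires $m=\tilde\Omega(d)$.**

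## I. Introduction

A client in a distributed system usually holds many records. *User-level* local differential privacy (LDP) protects all of them together against an untrusted server. The extra records can also improve accuracy, since the average of $m$ samples is close to the mean, and less noise suffices to hide it.

Girgis, Data and Diggavi [1] turned this observation into a distributed estimator. Suppose that the local averages lie in a ball of radius $\tau$ with probability $1-\gamma$. Their main result [1, Theorem 2] is an $(\epsilon,\delta)$-LDP mechanism with squared error
$$\mathcal O\left(\frac{\tau^2d\log(dn/\gamma)\log(1/\delta)}{n\epsilon^2}\right),\tag{1}$$
on an event whose probability bound is nontrivial once $n\epsilon^2=\tilde\Omega(d^2)$. Later work reduced the number of users and showed that (1) is minimax optimal up to logarithms. The factor $d$ arises because every direction receives noise proportional to the whole radius $\tau$. This is wasteful when the data vary mainly in a few directions. However, a server that receives $\tilde{\mathcal O}(d)$ bits cannot learn a general $d\times d$ covariance.

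**Our contributions:** We show that the server does not need to learn it. Each user shapes her message with her *own* sample covariance, which stays on her device. Let $N=n\epsilon^2$. Our main result (Theorem 2) bounds the unconditional mean squared error, under pure LDP, by a constant times
$$\frac1{mN}\Big[(\operatorname{tr}\Sigma^{1/2})^2+\operatorname{tr}\Sigma\cdot\log N\log^2(2r)+d\sum_{j>cm}\lambda_j\Big].$$
Here $\Sigma$ is the unknown covariance plus a ridge, $\lambda_1\ge\dots\ge\lambda_d$ are its eigenvalues, and $r=(\operatorname{tr}\Sigma^{1/2})^2/\operatorname{tr}\Sigma\in[1,d]$. Since $\tau^2$ is at best of order $\operatorname{tr}\Sigma/m$, the first term replaces the dimension $d$ in (1) by the effective dimension $r$. Corollary 1 gives a version for every bounded distribution. Theorem 3 shows that the first term is necessary for each Gaussian covariance, even a known one. Theorem 4 shows that the last term cannot be dropped.

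**Related work:** The two-stage method of [1] builds on the central-model estimator of [2]. Bassily and Sun [3], Kent, Berrett and Yu [4], and Zhao et al. [5] obtain worst-case optimal rates, up to logarithms, with $N=\tilde{\mathcal O}(d)$. For example, [5] attains $\mathcal O(R^2d\log n/(mN))$ on a ball of radius $R$. The estimator of [6] adapts to the diameter of the data. For an unstructured mean, all these guarantees keep the factor $d$. In the central model, $\operatorname{tr}\Sigma^{1/2}$ is known to govern the error when the covariance is given [7]–[9], and this can fail for small samples when it is not [10]. A trusted curator can also use the sample covariance without releasing it [11]. We know of no earlier local protocol that attains the trace-square-root rate for an unknown general covariance.

Several of our ingredients are borrowed. The vector randomizer is a Gaussian form of the one in [12]. The range finder is that of [1], with the frequency estimator of [13]. Repeated clipping at shrinking radii comes from CoinPress [14]. Local preconditioners are used in distributed optimization [15], and our decreasing ridge resembles iterated Tikhonov regularization [16]. The lower bounds use Fisher information under LDP [17] and the van Trees inequality [18]. The plan behind Theorem 4, that an estimator cannot align its error with an unknown subspace, is used for the central model in [10].

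**Paper organization:** Section II sets up the problem. Section III gives the algorithms and their guarantees, and Section IV states the lower bounds. Section V proves the upper bounds. The appendices prove two auxiliary lemmas and the lower bounds.

## II. Preliminaries and Problem Formulation

User $i\in[n]$ holds $\mathcal D_i=(x^{(i)}_1,\dots,x^{(i)}_m)$. All samples are i.i.d., with mean $\mu\in[-B,B]^d$ and covariance $V$ satisfying $\operatorname{tr}V\le dB^2$. This includes all distributions on $[-B,B]^d$. Throughout, $0<\epsilon\le1$, $N=n\epsilon^2\ge8$, and $\Lambda=\log N$. We write $\|\cdot\|$ for the Euclidean and operator norms.

**Definition 1** (User-level LDP)**.** The transcript of a protocol consists of its public randomness and all messages. The protocol is user-level $\epsilon$-LDP if replacing any one $\mathcal D_i$ changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.

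We bound $\mathcal E=\mathbb E\|\hat\mu-\mu\|^2$. The target in [1] is the average $\overline x$ of all samples. Since $\mathbb E\|\overline x-\mu\|^2\le\operatorname{tr}V/(mN)$, our upper bounds hold for that target as well, with different constants.

**Definition 2** (Concentration)**.** A random variable $Y\ge0$ has *scale* $a$ if $\Pr(Y>ha)\le N^{-h}$ for all $h\ge1$.

Integrating the tail shows that such a variable satisfies
$$\|(Y-8a)_+\|_{L^2}\le aN^{-4},\qquad\|Y\|_{L^2}\le9a.\tag{2}$$

**Definition 3** (Sub-Gaussian vector)**.** A centered vector $Z$ has *proxy* $\Gamma\succeq0$ if $\mathbb Ee^{\langle u,Z\rangle}\le e^{u^T\Gamma u/2}$ for all $u$.

By [19], such a vector satisfies $\Pr(\|Z\|>\sqrt{\operatorname{tr}\Gamma}+\sqrt{2s\|\Gamma\|})\le e^{-s}$ for $s>0$. Hence
$$\|Z\|\text{ has scale }\sqrt{\operatorname{tr}\Gamma}+\sqrt{2\Lambda\|\Gamma\|}.\tag{3}$$

For a public number $\sigma>0$, let $\Sigma=V+\sigma^2I$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Put
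$$S=\operatorname{tr}\Sigma^{1/2}\le\operatorname{tr}V^{1/2}+d\sigma,\qquad r=S^2/\operatorname{tr}\Sigma\in[1,d].$$
Our main result holds under *either* of the following assumptions on a sample $x$.

- **(A1)** The vector $x-\mu$ has proxy $\kappa\Sigma$, for a public $\kappa\ge1$.
- **(A2)** Almost surely $\|x-\mu\|\le R$, and $\sigma^2\ge C_0R^2\Lambda/m$, where $C_0$ is a large absolute constant. In this case we set $\kappa=1$.

**Remark 1.** The hypothesis of [1] is that $x-\mu$ has proxy $\sigma^2I$, which implies (A1) with $\kappa=1$. Every Gaussian satisfies (A1) with $\kappa=1$ for *every* $\sigma>0$, so its ridge can be made negligible.

The constants $C,c>0$ depend only on $\kappa$ and may change between lines. Those in the hypotheses of a theorem are chosen last.

## III. Private Mean Estimation

Each user computes the average $y$ of her first $\lceil m/2\rceil$ samples. If $m\ge4$, she also forms $p=\lfloor m/4\rfloor$ disjoint pairs from her remaining samples. With $z_j$ denoting the difference within pair $j$ divided by $\sqrt2$, she computes
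$$\hat\Sigma=\sigma^2I+\frac1p\sum_{j=1}^pz_jz_j^T.$$
Thus $y$ and $\hat\Sigma$ are independent, with means $\mu$ and $\Sigma$.

For $a\in[-1,1]$, let $\mathsf{Bit}(a)$ be a random sign with mean $\epsilon a/3$. In our protocols, each user sends at most one such sign and nothing else.

### A. Known Concentration Radius

Algorithm 1 finds a point near which a scalar local statistic concentrates. Algorithm 2 uses it to initialize an estimate of $\mu$, and then corrects the estimate with fresh groups of users. Here $\operatorname{clip}_a$ is the projection onto the ball of radius $a$ about the origin.

---
**Algorithm 1** $\mathsf{Locate}(Y,J,w)$

1. **Inputs:** a group of users, a real statistic $Y$ of a local dataset, an interval $J$, and a width $w$.
2. Cover $J$ by $\lfloor|J|/w\rfloor+1$ consecutive half-open bins of width $w$. Draw public uniform signs $h_i(b)$, independently for each user $i$ and bin $b$.
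3. User $i$ projects her $Y$ onto $J$, finds its bin $b_i$, and sends $s_i=\mathsf{Bit}(h_i(b_i))$.
4. **Return** the midpoint of a bin $b$ maximizing $\sum_is_ih_i(b)$.

---
**Algorithm 2** $\mathsf{Refine}$

1. **Inputs:** an integer $L\ge0$, radii $\tau_0,\dots,\tau_L$, weights $\omega_0,\dots,\omega_L>0$, and ridges $\rho_1,\dots,\rho_L$.
2. Set $K=\lceil\log_2(2\sqrt d)\rceil$, and $\tau_l=2^{-l}\tau_0$ for $-K\le l<0$.
3. Split the available users into thirds. Divide the first equally among the $d$ coordinates, the second equally among rounds $-K,\dots,L$, and the last among rounds $0,\dots,L$ in proportion to $\omega_l$. Round all sizes down.
4. For $j\in[d]$, set $\theta_{-K}(j)=\mathsf{Locate}(y(j),[-B,B],2\tau_0)$.
5. **For** $l=-K,\dots,L$:
   - The server broadcasts $\theta_l$.
   - Each user of round $l$ sets $W_l=I$ if $l\le0$, and $W_l=\rho_l(\hat\Sigma+\rho_lI)^{-1}$ otherwise. She computes $v=\operatorname{clip}_{16\tau_l}(W_l(y-\theta_l))$.
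   - Using a fresh public $g\sim\mathcal N(0,I)$, she sends $s=\mathsf{Bit}\big(\|v\|\operatorname{sign}\langle g,v\rangle/(16\tau_l)\big)$.
   - The server sets $\theta_{l+1}$ to $\theta_l$ plus the group average of $48\sqrt{\pi/2}\,\tau_lsg/\epsilon$.
6. **Return** the projection $\hat\mu$ of $\theta_{L+1}$ onto $[-B,B]^d$.

---

We first record the case $L=0$, which uses no covariance information and allows any $m\ge1$.

**Theorem 1.** *$\mathsf{Refine}$ with $L=0$ and $\tau_0=\tau$ is user-level $\epsilon$-LDP. If $\|y-\mu\|$ has scale $\tau$ and $N\ge Cd\log(N(2+B/\tau))$, then $\mathcal E\le C\tau^2d/N$.*

**Remark 2** (Comparison with [1])**.** If the samples have proxy $\sigma^2I$, then (3) allows $\tau^2=C\sigma^2(d+\Lambda)/m$. The radius stated in [1] omits the term $d$, which $\mathcal N(0,\sigma^2I)$ shows to be necessary, so we read (1) with a valid radius. Theorem 1 removes the two displayed logarithms from (1) and needs only $N=\tilde{\mathcal O}(d)$. Up to logarithms, this much is known [3]–[5].

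### B. Unknown Covariance

The gain comes from the rounds $l\ge1$. In directions with variance well below $\rho_l$, the matrix $W_l$ is nearly the identity, so round $l$ erases the server's earlier error there. In directions with larger variance, $W_l$ is small, so those directions add little to the length of the message. The clipping radius, and with it the privacy noise, can therefore keep shrinking. Each direction ends up with noise suited to its own variance.

Algorithm 3 chooses the schedule from $\mathcal O(\log 2d)$ privately estimated scalars. The constants $A$ and $c_1$ come from Lemma 3.

---
**Algorithm 3** $\mathsf{Mean}_{\rm adapt}(B,\sigma,\kappa,\epsilon)$

1. Divide half of the users equally among the calls to $\mathsf{Locate}$ in lines 2 and 3.
2. Set $t=\exp\big(1+\mathsf{Locate}(\log\operatorname{tr}\hat\Sigma,\,[\log(d\sigma^2),\log(d\sigma^2+dB^2)],\,1)\big)$, and $\rho_l=4^{-l}t$ for $l\ge0$.
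3. Set $\hat f_0=1$. For $1\le l\le\lceil\log_2d\rceil$, set
$$\hat f_l=\exp\big(1+\mathsf{Locate}(\log\operatorname{tr}[\hat\Sigma(\hat\Sigma+\rho_lI)^{-1}],\,[-\log16,\log d],\,1)\big).$$
4. Let $L$ be the least $l\ge0$ such that **(i)** $\hat f_l\ge c_1m/4$, or **(ii)** $\max_{0\le k\le l}2^{l-k}\hat f_k\ge d$.
5. Set $\tau_l^2=2A\rho_l(\hat f_l+\Lambda)/m$ for $0\le l\le L$. Set $\omega_l=\tau_l\hat f_l^{1/2}$ for $l<L$, and $\omega_L=\tau_L\sqrt d$.
6. **Return** the output of $\mathsf{Refine}$ on the remaining users.

---

Since $\hat f_0=1$, we always have $L\le\lceil\log_2d\rceil$.

**Theorem 2.** *$\mathsf{Mean}_{\rm adapt}$ is user-level $\epsilon$-LDP. It uses $\mathcal O(\log2d)$ rounds and at most one bit per user. If (A1) or (A2) holds, $m\ge C\log N$, and $N\ge Cd\log(Nm(2+B/\sigma))$, then*
$$\mathcal E\le\frac C{mn\epsilon^2}\Big[(\operatorname{tr}\Sigma^{1/2})^2+\operatorname{tr}\Sigma\cdot\log N\log^2(2r)+d\sum_{j>cm}\lambda_j\Big].\tag{4}$$

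**Remark 3** (Size of the terms)**.** The second term in brackets is always $\mathcal O(S^2\log N)$, and it is at most $S^2$ when $r/\log^2(2r)\ge\log N$. The third vanishes when $m\ge d/c$. It is at most $S^2$ when $V$ is a multiple of the identity plus a positive semidefinite matrix of rank at most $cm$.

For example, take $\sigma=1/d$ and a Gaussian whose covariance is the projector onto an unknown subspace of dimension $k\le cm$. Then (4) is $\mathcal O\big((k^2+k\log N\log^2(2k))/(mN)\big)$, whereas the earlier guarantees are at least of order $dk/(mN)$. If the eigenvalues of $V$ are instead $j^{-2\alpha}$ for a fixed $\alpha>1$, then (4) is $\mathcal O(\log N/(mN))$ once $m\ge d^{1/(2\alpha-1)}$. The gain is then a factor of order $d/\log N$.

For large $m$, boundedness alone gives an improvement. In the setting of [1], one may take $R=2B\sqrt d$ below.

**Corollary 1.** *Suppose that $\|x-\mu\|\le R$ almost surely, $m\ge C\log N$, and $N\ge Cd\log(Nm(2+B/R))$. With $\sigma^2=C_0R^2\Lambda/m$,*
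$$\mathcal E\le C\,\frac{(\operatorname{tr}V^{1/2})^2+\operatorname{tr}V\cdot\log N\log^2(2d)}{mn\epsilon^2}+C\,\frac{d^2R^2\log^2N}{m^2n\epsilon^2}.$$

*Proof.* Substitute $S\le\operatorname{tr}V^{1/2}+d\sigma$ and $\operatorname{tr}\Sigma=\operatorname{tr}V+d\sigma^2$ into (4). The last term in brackets is zero if $cm\ge d$. Otherwise $R^2\le m\sigma^2\le d\sigma^2/c$, so that term is at most $d(R^2+d\sigma^2)\le Cd^2\sigma^2$. ∎

## IV. Lower Bounds

Both bounds below apply to all user-level $\epsilon$-LDP protocols, including those in which users speak many times. They are proved in Appendix C.

**Theorem 3.** *Fix any $V\succ0$ with $\operatorname{tr}V\le dB^2$, and let $N\ge d$. For samples from $\mathcal N(\mu,V)$, every protocol, even one that knows $V$, satisfies*
$$\sup_{\mu\in[-B,B]^d}\mathcal E\ge\frac{(\operatorname{tr}V^{1/2})^2}{14\,mn\epsilon^2}.$$

Suppose that $m\ge d/c$ and $\sigma\le\operatorname{tr}V^{1/2}/d$. By Remark 3, Theorem 2 then matches this bound for each such $V$. The ratio is constant if $r/\log^2(2r)\ge\log N$, and is $\mathcal O(\log N)$ in any case. The next result shows that a condition on $m$ is needed.

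**Theorem 4.** *Let $1\le q<d$, $0<\nu\le1$, $B\ge1$, $N\ge d$, and $mN\le\nu dq/448$. For orthogonal $U$, let $V_U=U\operatorname{diag}(I_q,\nu I_{d-q})U^T$. For samples from $\mathcal N(\mu,V_U)$ with $U$ unknown, every protocol satisfies*
$$\sup_{\mu\in[-B,B]^d,\;U}\mathcal E\ge\frac{dq}{56\,mn\epsilon^2}.$$

**Remark 4** (Samples per user)**.** Suppose that $mN=o(d^2)$. Take $q=\lceil(448\,dmN)^{1/3}\rceil$ and $\nu=(q/d)^2$, so that $\operatorname{tr}V_U^{1/2}\le2q$. Every protocol then exceeds the rate of Theorem 3 by a factor $\Omega((d^2/(mN))^{1/3})$ on this family. Here $m\le q/448$, so for $\sigma^2\le\nu$ the last term of (4) has the same order as the lower bound. In particular, when $N=\tilde\Theta(d)$, adapting to every covariance requires $m=\tilde\Omega(d)$, and $m=\mathcal O(d)$ suffices. We do not determine the exact trade-off between $m$ and $N$ when $N\gg d$, or whether the second term of (4) is necessary.

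## V. Proofs of Theorem 1 and Theorem 2

Privacy holds for arbitrary datasets. Each user sends at most one sign, and changing her data multiplies its conditional probability by at most $(1+\epsilon/3)/(1-\epsilon/3)\le e^\epsilon$. For the error bounds we need the following lemma, proved in Appendix A.

**Lemma 1.** *Suppose that $a\in J$ and $\Pr(|Y-a|\le w/2)\ge0.9$. With $n'$ users, $\mathsf{Locate}(Y,J,w)$ is within $w$ of $a$, except with probability $2(1+|J|/w)e^{-n'\epsilon^2/1800}$.*

We analyze $\mathsf{Refine}$ with fixed inputs and at least $\lfloor n/2\rfloor$ users, assuming $2^L\le2d$. Let $N_l$ be $\epsilon^2$ times the number of users in round $l$. Since $N\ge Cd$, the allocation gives
$$N_l\ge\frac{cN}{\log(2d)}\quad(-K\le l\le L),\qquad N_l\ge\frac{cN\omega_l}{\sum_k\omega_k}\quad(0\le l\le L).\tag{5}$$
Call the start *successful* if $\|\theta_{-K}-\mu\|_\infty\le2\tau_0$, and fix a successful $\theta_{-K}$.

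Since $\mathbb E[g\operatorname{sign}\langle g,v\rangle]=\sqrt{2/\pi}\,v/\|v\|$ for $v\ne0$, each decoded message is unbiased for $v$. Therefore
$$\theta_{l+1}=\theta_l+\mathbb E'\operatorname{clip}_{16\tau_l}(W_l(y-\theta_l))+\xi_l,$$
where $\mathbb E'$ averages over a fresh user, and $\xi_l$ is centered given the past. Moreover, $|\langle u,sg\rangle|=|\langle u,g\rangle|$ for all $u$. By centering and averaging sub-Gaussian variables [20, Sections 2.5–2.6],
$$\xi_l\text{ has proxy }(C\tau_l^2/N_l)\,I\text{ given the past.}\tag{6}$$

Define the deterministic matrices $H_l=I-\mathbb EW_l$. They satisfy $0\preceq H_l\preceq I$, and $H_l=0$ for $l\le0$. We compare $\theta_l-\mu$ with the linear recursion driven by the same noise:
$$u_{-K}=\theta_{-K}-\mu,\qquad u_{l+1}=H_lu_l+\xi_l.$$
With $(y,W_l)$ belonging to a fresh user, the effect of clipping is measured by
$$\beta_l=\big\|(\|W_l(y-\mu-u_l)\|-16\tau_l)_+\big\|_{L^2}.$$

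**Lemma 2.** *Suppose that $\|y-\mu\|$ has scale $\tau_0$ and $N\ge Cd\log(N(2+B/\tau_0))$. Suppose also that $\tau_l\le4\tau_0$ and $\beta_l\le3\tau_lN^{-4}$ for $1\le l\le L$ and every successful start. Then*
$$\mathcal E\le C\Big(\frac{\tau_0^2}N+\sum_{l=0}^{L-1}\frac{\tau_l^2\operatorname{tr}H_{l+1}}{N_l}+\frac{\tau_L^2d}{N_L}\Big).$$

*Proof.* The squared error never exceeds $4dB^2$. By Lemma 1, the start fails with probability at most $2d(1+B/\tau_0)e^{-cN/d}$. This contributes at most $\tau_0^2/N$ to $\mathcal E$. Now fix a successful start.

First consider the rounds $l\le0$. We have $\|u_{-K}\|\le2\sqrt d\,\tau_0\le\tau_{-K}$. For $-K<l\le0$ we have $u_l=\xi_{l-1}$, and (5) gives $N_{l-1}\ge C(d+\Lambda)$. By (3) and (6), $\|u_l\|$ has scale $\tau_l$. So does $\|y-\mu\|$, and hence (2) gives $\beta_l\le2\tau_lN^{-4}$ for all $l\le0$.

Let $\Delta_l=\theta_l-\mu-u_l$, so that $\Delta_{-K}=0$. As $W_l$ and $y$ are independent, $H_lu_l=u_l+\mathbb E'[W_l(y-\mu-u_l)]$. Thus
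$$\Delta_{l+1}=\Delta_l+\mathbb E'\big[\operatorname{clip}_{16\tau_l}(W_l(y-\mu-u_l-\Delta_l))-W_l(y-\mu-u_l)\big].$$
Clipping is $1$-Lipschitz and $\|W_l\|\le1$, so $\|\Delta_{l+1}\|_{L^2}\le2\|\Delta_l\|_{L^2}+\beta_l$. Using $2^{K+L+1}\le16d^{3/2}$ and $\max_l\tau_l\le4\sqrt d\,\tau_0$, we obtain
$$\|\Delta_{L+1}\|_{L^2}\le192\,d^2\tau_0N^{-4}\le\tau_0/N.$$

Finally, $H_0=0$ gives $u_{L+1}=\xi_L+\sum_{l=0}^{L-1}H_L\cdots H_{l+1}\xi_l$. The summands are orthogonal in $L^2$, and $\|H_L\cdots H_{l+1}\|_F^2\le\operatorname{tr}H_{l+1}$. The claim follows from (6), since the last projection cannot increase the error. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $L=0$. By (5), $N_0\ge cN$. ∎

For Theorem 2, define
$$\Sigma_\rho=\Sigma+\rho I,\qquad\|u\|_\rho=\|\Sigma_\rho^{-1/2}u\|,\qquad f(\rho)=\operatorname{tr}(\Sigma\Sigma_\rho^{-1})=\sum_j\frac{\lambda_j}{\lambda_j+\rho}.$$
The assumptions (A1) and (A2) enter only through the next lemma, proved in Appendix B.

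**Lemma 3.** *There are $A\ge1$ and $0<c_1\le1$, depending only on $\kappa$, such that the following hold under the hypotheses of Theorem 2, for each fixed $\rho>0$ and $Q\succ0$.*

*(a) The variable $\|y-\mu\|_\rho$ has scale $\sqrt{A(f(\rho)+\Lambda)/m}$.*

*(b) If $f(\rho)\le c_1m$, then $0.9\,\Sigma_\rho\preceq\hat\Sigma+\rho I\preceq1.1\,\Sigma_\rho$ with probability at least $1-N^{-10}$.*

*(c) With probability at least $0.95$, $\operatorname{tr}(Q\hat\Sigma)/\operatorname{tr}(Q\Sigma)\in[0.9,1.1]$.*

*Proof of Theorem 2.* Write $f_l=f(\rho_l)$, and note that $f_l\le f_{l+1}\le4f_l$.

• *The schedule is accurate.* Lemma 3(c) with $Q=I$ shows that Lemma 1 applies to line 2 of Algorithm 3. If that call succeeds, then $\operatorname{tr}\Sigma\le t\le8\operatorname{tr}\Sigma$, and hence $1/16\le f_0\le1$.

Next let $l\ge1$ satisfy $f_l\le c_1m$. By Lemma 3(b) and Lemma 3(c) with $Q=\Sigma_{\rho_l}^{-1}$, the trace in line 3 is within a factor $11/9$ of $f_l$ with probability at least $0.9$. So Lemma 1 applies again, and success gives $f_l\le\hat f_l\le8f_l$.

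Each call has at least $cn/\log(2d)$ users. By the hypothesis on $N$, their failures contribute at most $\sigma^2/(mN)$ to $\mathcal E$. We now fix an outcome in which all these calls succeed.

If $l<L$ and $f_l\le c_1m$, then $f_{l+1}\le4\hat f_l<c_1m$, because (i) fails at $l$. Induction from $f_0\le1\le c_1m$ gives
$$f_l\le c_1m\quad\text{and}\quad f_l\le\hat f_l\le16f_l\qquad(0\le l\le L).\tag{7}$$

Put $D_l=\hat f_l+\Lambda$ and $a_l=\sqrt{AD_l/m}$, so that $\tau_l=\sqrt{2\rho_l}\,a_l$. By Lemma 3(a), $\|y-\mu\|_{\rho_l}$ has scale $a_l$. Since $\|\Sigma_{\rho_l}\|\le2t$,
$$\sqrt{\rho_l}\,\|u\|_{\rho_l}\le\|u\|\le\sqrt{2t}\,\|u\|_{\rho_l}.\tag{8}$$
In particular, $\|y-\mu\|$ has scale $\tau_0$. Also, $\tau_0\ge\sigma/\sqrt m$, and $\hat f_l\le16\cdot4^l$ gives $\tau_l\le4\tau_0$. To apply Lemma 2, it remains to bound $\beta_l$ for $1\le l\le L$.

• *The matrices $H_l$.* For $l\ge1$, we have $H_l=\mathbb E\hat H_l$, where $\hat H_l=\hat\Sigma(\hat\Sigma+\rho_lI)^{-1}$. The trace of the inverse is convex, so Jensen's inequality gives
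$$\operatorname{tr}H_l\le f_l.\tag{9}$$

Let $G$ be the event of Lemma 3(b) at $\rho=\rho_L$, for a fresh user. On $G$, the same inequalities hold for all $\rho\ge\rho_L$. For $1\le l<L$, on $G$,
$$\|\hat H_lu\|_{\rho_{l+1}}^2\le1.1\,u^T\hat H_l(\hat\Sigma+\rho_{l+1}I)^{-1}\hat H_lu\le1.1\,u^T(\hat\Sigma+\rho_lI)^{-1}u\le\tfrac{11}9\|u\|_{\rho_l}^2.$$
The middle step holds in each eigendirection of $\hat\Sigma$, because $\lambda^2\le(\lambda+\rho_l)(\lambda+\rho_{l+1})$. Off $G$, (8) gives $\|\hat H_lu\|_{\rho_{l+1}}\le4d\|u\|_{\rho_l}$. Since $\sqrt{11/9}+4dN^{-10}\le2^{1/4}$, taking expectations yields
$$\|H_lu\|_{\rho_{l+1}}\le2^{1/4}\|u\|_{\rho_l}\qquad(1\le l<L).\tag{10}$$

• *The server's error stays within the users' spread.* Fix $1\le l\le L$. We show that $\|u_l\|_{\rho_l}$ has scale $a_l$. Write
$$\Sigma_{\rho_l}^{-1/2}u_l=\sum_{k=0}^{l-1}M_k\xi_k,\qquad M_k=\Sigma_{\rho_l}^{-1/2}H_{l-1}\cdots H_{k+1},$$
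where $M_{l-1}=\Sigma_{\rho_l}^{-1/2}$. The matrices $M_k$ are deterministic. By (5), (6) and successive conditioning, this vector has proxy
$$\Gamma=\frac{CA\log(2d)}{mN}\sum_{k=0}^{l-1}\rho_kD_kM_kM_k^T.$$

From (8) and (10), $\rho_k\|M_k\|^2\le4\cdot2^{(l-k)/2}$. For $k\le l-2$ we have $M_k=M_{k+1}H_{k+1}$, so (9) gives $\rho_k\|M_k\|_F^2\le16\cdot2^{(l-k)/2}f_l$. For the remaining index, $\rho_{l-1}\|M_{l-1}\|_F^2\le4d$.

Condition (ii) fails at $l-1$, so $\hat f_k<2^{k+1-l}d$ for $k<l$. Together with $2^L\le2d$, this gives
$$\sum_{k=0}^{l-1}2^{(l-k)/2}D_k\le5(d+\sqrt d\,\Lambda).$$
Furthermore, $D_{l-1}\le16D_l$ by (7), and $(d+\sqrt d\,\Lambda)\log(2d)\le Cd\Lambda$. Hence
$$\|\Gamma\|\le\frac{Cd\Lambda}N\cdot\frac Am,\qquad\operatorname{tr}\Gamma\le\frac{Cd\Lambda}N\cdot\frac{AD_l}m.$$
By hypothesis, $N/(d\Lambda)$ exceeds a large constant, so (3) proves the claim.

• *Clipping is negligible.* Let $Y=\|y-\mu\|_{\rho_l}+\|u_l\|_{\rho_l}$. It is independent of $G$, and it is a sum of two variables of scale $a_l$. On $G$, the inequality $W_l^2\preceq W_l$ gives $\|W_lu\|^2\le2\rho_l\|u\|_{\rho_l}^2$. Off $G$, we use $\|W_l\|\le1$ and (8). By (2),
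$$\beta_l\le\sqrt{2\rho_l}\,\|(Y-16a_l)_+\|_{L^2}+\sqrt{2t}\,N^{-5}\|Y\|_{L^2}\le2\tau_lN^{-4}+36d\,\tau_lN^{-5}\le3\tau_lN^{-4}.$$
Thus Lemma 2 applies. By (9), $\operatorname{tr}H_{l+1}\le4\hat f_l$, and then (5) gives
$$\mathcal E\le\frac CN\Big[\tau_0^2+\Big(\sum_{l=0}^L\omega_l\Big)^2\Big],\qquad\tau_0^2\le\frac{C\Lambda\operatorname{tr}\Sigma}m.\tag{11}$$

• *Summing the weights.* For each $\lambda>0$, two geometric series give
$$\sum_{l\ge0}\frac{\lambda\sqrt{\rho_l}}{\lambda+\rho_l}\le\sum_{l\ge0}\min\Big\{\sqrt{\rho_l},\frac\lambda{\sqrt{\rho_l}}\Big\}\le4\sqrt\lambda.$$
Hence $\sum_l\sqrt{\rho_l}f_l\le4S$. Also, $\lambda+\rho\ge2\sqrt{\lambda\rho}$ gives $\sqrt{\rho_l}f_l\le S/2$. It follows that
$$\rho_lf_l\le\min\{\operatorname{tr}\Sigma,S\sqrt{\rho_l}\}\le t\min\{1,2^{-l}\sqrt r\},$$
and so $\sum_l\sqrt{\rho_lf_l}\le C\sqrt t\log(2r)$. Using (7),
$$\sqrt m\sum_{l<L}\omega_l\le C\sum_{l\ge0}\big(\sqrt{\rho_l}f_l+\sqrt{\Lambda\rho_lf_l}\big)\le C\big(S+\sqrt{\Lambda\operatorname{tr}\Sigma}\,\log(2r)\big).\tag{12}$$

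It remains to bound $m\omega_L^2=2Ad\rho_L(\hat f_L+\Lambda)$.

If (ii) holds at $L$, then $d\sqrt{\rho_L}\le\sqrt{\rho_k}\hat f_k\le8S$ for some $k\le L$. Since also $\sqrt{\rho_L}\hat f_L\le8S$ and $S^2\le d\operatorname{tr}\Sigma$, we get $m\omega_L^2\le C(S^2+\Lambda\operatorname{tr}\Sigma)$.

If (i) holds at $L$, then $\Lambda\le\hat f_L$ and $f_L\ge c_1m/64$. With $c=c_1/128$,
$$f_L\le cm+\frac1{\rho_L}\sum_{j>cm}\lambda_j\le\frac{f_L}2+\frac1{\rho_L}\sum_{j>cm}\lambda_j.$$
Therefore $m\omega_L^2\le Cd\rho_Lf_L\le Cd\sum_{j>cm}\lambda_j$.

In both cases, (11) and (12) give (4). ∎

## References

[1] A. M. Girgis, D. Data, and S. Diggavi, "Distributed user-level private mean estimation," in *IEEE ISIT*, 2022.

[2] D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri, and A. T. Suresh, "Learning with user-level privacy," in *NeurIPS*, 2021.

[3] R. Bassily and Z. Sun, "User-level private stochastic convex optimization with optimal rates," in *ICML*, 2023.

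[4] A. Kent, T. B. Berrett, and Y. Yu, "Rate optimality and phase transition for user-level local differential privacy," arXiv:2405.11923.

[5] P. Zhao, L. Shen, R. Fan, Q. Li, H. Wu, J. Wu, and Z. Liu, "Learning with user-level local differential privacy," arXiv:2405.17079.

[6] Z. Huang, Y. Liang, and K. Yi, "Instance-optimal mean estimation under differential privacy," in *NeurIPS*, 2021.

[7] M. Aumüller, C. J. Lebeda, B. Nelson, and R. Pagh, "PLAN: Variance-aware private mean estimation," *PoPETs*, 2024.

[8] A. Nikolov and H. Tang, "General Gaussian noise mechanisms and their optimality for unbiased mean estimation," in *ITCS*, 2024.

[9] Y. Dagan, M. I. Jordan, X. Yang, L. Zakynthinou, and N. Zhivotovskiy, "Dimension-free private mean estimation for anisotropic distributions," in *NeurIPS*, 2024.

[10] R. Gaucher, E. Linder, A. Smith, J. Ullman, and L. Zakynthinou, "Dimension-free private mean estimation is impossible without the covariance," arXiv:2611.06615.

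[11] G. Brown, M. Gaboardi, A. Smith, J. Ullman, and L. Zakynthinou, "Covariance-aware private mean estimation without private covariance estimation," in *NeurIPS*, 2021.

[12] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Minimax optimal procedures for locally private estimation," *J. Amer. Statist. Assoc.*, 2018.

[13] R. Bassily and A. Smith, "Local, private, efficient protocols for succinct histograms," in *STOC*, 2015.

[14] S. Biswas, Y. Dong, G. Kamath, and J. Ullman, "CoinPress: Practical private mean and covariance estimation," in *NeurIPS*, 2020.

[15] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," in *ICML*, 2014.

[16] M. Hanke and C. W. Groetsch, "Nonstationary iterated Tikhonov regularization," *J. Optim. Theory Appl.*, 1998.

[17] L. P. Barnes, W.-N. Chen, and A. Özgür, "Fisher information under local differential privacy," *IEEE J. Sel. Areas Inf. Theory*, 2020.

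[18] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[19] D. Hsu, S. Kakade, and T. Zhang, "A tail inequality for quadratic forms of subgaussian random vectors," *Electron. Commun. Probab.*, 2012.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] N. Zhivotovskiy, "Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle," *Electron. J. Probab.*, 2024; arXiv:2108.08198.

[22] O. Bousquet, "A Bennett concentration inequality and its application to suprema of empirical processes," *C. R. Math. Acad. Sci. Paris*, 2002.

## Appendix A
## Omitted Details from Section V: Proof of Lemma 1

For each bin $b$, the quantity $\frac3{\epsilon n'}\sum_is_ih_i(b)$ is an average of independent terms in $[-3/\epsilon,3/\epsilon]$. Its mean is the probability of bin $b$. By Hoeffding's inequality and a union bound, all these estimates are within $0.1$ of their means, except with the stated probability.

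Since $a\in J$, projecting $Y$ onto $J$ does not increase its distance from $a$. The interval $[a-w/2,a+w/2]$ meets at most two bins, so one of them has probability at least $0.45$. A bin missing the interval has probability at most $0.1$. The selected bin therefore meets the interval, and its midpoint is within $w$ of $a$. ∎

## Appendix B
## Omitted Details from Section V: Proof of Lemma 3

**Under (A1).** The vector $\Sigma_\rho^{-1/2}(y-\mu)$ has proxy $(2\kappa/m)\Sigma\Sigma_\rho^{-1}$, so (3) gives (a).

For (b), we use [21, Theorem 1]. Let $F_1,\dots,F_p$ be i.i.d. positive semidefinite matrices with mean $\overline F$, where $\|\overline F\|=1$ and $\|u^TF_ju\|_{\psi_1}\le\kappa'u^T\overline Fu$ for all $u$, with $\kappa'\ge1$. That theorem states that, if $p\ge4\operatorname{tr}\overline F+s$, then with probability at least $1-e^{-s}$,
$$\Big\|\frac1p\sum_jF_j-\overline F\Big\|\le20\kappa'\sqrt{\frac{4\operatorname{tr}\overline F+s}p}.$$
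Take $F_j$ block diagonal, with blocks $\Sigma_\rho^{-1/2}(z_jz_j^T+\sigma^2I)\Sigma_\rho^{-1/2}$ and the scalar $1$. Then $\|\overline F\|=1$ and $\operatorname{tr}\overline F=f(\rho)+1$. Since $z_j$ has proxy $\kappa\Sigma$, we can take $\kappa'$ to be an absolute constant times $\kappa$. With $s=10\Lambda$, small $c_1$, and $m\ge C\Lambda$, the condition on $p$ holds and the deviation is at most $0.1$. This is (b).

For (c), the proxy of $z_j$ gives $\|\langle u,z_j\rangle^2\|_{L^2}\le4\kappa u^T\Sigma u$. Diagonalizing $Q$ and using the triangle inequality, we get $\|z_j^TQz_j\|_{L^2}\le4\kappa\operatorname{tr}(Q\Sigma)$. So $\operatorname{tr}(Q\hat\Sigma)$ has mean $\operatorname{tr}(Q\Sigma)$ and standard deviation at most $4\kappa\operatorname{tr}(Q\Sigma)/\sqrt p$. Chebyshev's inequality gives (c).

**Under (A2).** Let $F_j=\Sigma^{-1/2}(z_jz_j^T-V)\Sigma^{-1/2}$ and $b=R/\sigma\le\sqrt{m/(C_0\Lambda)}$. These matrices are centered, with $\|F_j\|\le2b^2$ and $\mathbb EF_j^2\preceq2b^2I$. The matrix Bernstein inequality [20, Theorem 5.4.1] gives
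$$\Pr\Big(\Big\|\frac1p\sum_jF_j\Big\|>0.1\Big)\le2d\exp\Big(-\frac p{420\,b^2}\Big)\le N^{-10}$$
for large $C_0$. Outside this event, $0.9\,\Sigma\preceq\hat\Sigma\preceq1.1\,\Sigma$, which implies both (b) and (c).

For (a), let $m'=\lceil m/2\rceil$ and $Z=m'\|y-\mu\|_\rho$. This is the norm of a sum of $m'$ i.i.d. centered vectors, each with norm at most $b$ and covariance at most $\Sigma\Sigma_\rho^{-1}\preceq I$. Thus $\mathbb EZ\le\sqrt{m'f(\rho)}$. By Bousquet's inequality [22], with probability at least $1-e^{-s}$,
$$Z\le\mathbb EZ+\sqrt{2s(m'+2b\,\mathbb EZ)}+bs/3\le2\,\mathbb EZ+\sqrt{2m's}+2bs.$$
For $s=h\Lambda$ with $h\ge1$, this gives $\|y-\mu\|_\rho\le Ch\sqrt{(f(\rho)+\Lambda)/m}$. ∎

## Appendix C
## Proofs of Theorem 3 and Theorem 4

We include the server's randomness in the transcript $T$. Grouping the likelihood factors of the messages by sender shows that, given the data, $T$ has a density $\prod_i\ell_i(T,\mathcal D_i)$ with respect to its law on one fixed dataset. By privacy, $\ell_i(T,\mathcal D)\le e^\epsilon\ell_i(T,\mathcal D')$ for all $\mathcal D,\mathcal D'$. These factors are bounded, so we may differentiate under the Gaussian integrals below.

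**Lemma 4.** *Let $\psi(\mathcal D_i)$ be a vector of parameter derivatives of the log-density of a user's dataset, with covariance at most $J_0I$. The corresponding vector $\Psi$ of derivatives of the log-density of $T$ satisfies $\mathbb E\|\Psi\|^2\le4NJ_0$.*

*Proof.* Put $\overline\ell_i(T)=\mathbb E_{\mathcal D}\ell_i(T,\mathcal D)$. Since $\psi$ is centered, $\Psi=\sum_i\Psi_i$, where
$$\Psi_i=\mathbb E[\psi(\mathcal D_i)\mid T]=\mathbb E_{\mathcal D}\Big[\psi(\mathcal D)\Big(\frac{\ell_i(T,\mathcal D)}{\overline\ell_i(T)}-1\Big)\Big].$$
The last factor is at most $e^\epsilon-1\le2\epsilon$ in absolute value. Testing against unit vectors gives $\|\Psi_i\|\le2\epsilon\sqrt{J_0}$. The datasets are independent given $T$, so $\mathbb E\langle\Psi_i,\Psi_j\rangle=\mathbb E\langle\psi(\mathcal D_i),\psi(\mathcal D_j)\rangle=0$ for $i\ne j$. ∎

Give $\mu$ the prior density $\prod_ja^{-1}\cos^2(\pi\mu_j/(2a))$ on $[-a,a]^d$, whose Fisher information is $(\pi^2/a^2)I$. Let $\Phi$ be the gradient in $\mu$ of the joint log-density of $(\mu,T)$, and let $e=\hat\mu-\mu$. We may assume that $\hat\mu\in[-a,a]^d$, since projection only reduces the error. For a fixed symmetric matrix $M$,
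$$\mathbb E\langle e,M\Phi\rangle=\operatorname{tr}M,\qquad\mathbb E\|M\Phi\|^2\le4Nm\|MV^{-1}M\|+\frac{\pi^2\operatorname{tr}M^2}{a^2}.\tag{13}$$
The identity is integration by parts. The inequality follows from Lemma 4, because the scores of the prior and of the transcript are orthogonal.

*Proof of Theorem 3.* Take $a=B$ and $M=V^{1/2}$ in (13). Then $\mathbb E\|M\Phi\|^2\le4Nm+\pi^2d\le14Nm$. The Cauchy–Schwarz inequality gives $\mathbb E\|e\|^2\ge(\operatorname{tr}V^{1/2})^2/(14Nm)$. ∎

*Proof of Theorem 4.* Take $a^2=q/(mN)\le1$, and draw $U$ from the Haar measure, independently of $\mu$. Let $P$ be the projector onto the first $q$ columns of $U$. Conditionally on $U$, apply (13) with $M=P$. Since $\|PV_U^{-1}P\|=1$ and $\langle e,P\Phi\rangle=\langle Pe,P\Phi\rangle$, Cauchy–Schwarz gives
$$X:=\mathbb E\|Pe\|^2\ge\frac{q^2}{14Nm}=\frac{a^2q}{14}.\tag{14}$$

We now show that the error cannot be concentrated in the range of $P$. For $j\le q<k$, let $\partial_{jk}$ differentiate along right multiplication of $U$ by rotations of the $(j,k)$ coordinate plane. Orient it so that $w=U^Te$ satisfies $\partial_{jk}w_j=-w_k$ and $\partial_{jk}w_k=w_j$, for fixed $(\mu,T)$. Let $\Psi_{jk}$ be the corresponding derivative of the log-density of $T$ given $(\mu,U)$.

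For one sample $x$, with $\zeta=U^T(x-\mu)$, the derivative of the log-density is $(1-1/\nu)\zeta_j\zeta_k$. These variables are uncorrelated across pairs $(j,k)$ and have variance at most $1/\nu$. By Lemma 4, $\mathbb E\sum_{j\le q<k}\Psi_{jk}^2\le4Nm/\nu$.

Invariance of the Haar measure permits integration by parts, which gives
$$\mathbb E[w_j^2-w_k^2]=\mathbb E[\partial_{jk}(w_jw_k)]=-\mathbb E[w_jw_k\Psi_{jk}].$$
Sum over $j\le q<k$. Since $\sum_{j\le q<k}w_j^2w_k^2\le\|Pe\|^2\|e\|^2\le4a^2d\|Pe\|^2$, we obtain
$$dX-q\,\mathbb E\|e\|^2\le\sqrt{4a^2dX}\,\sqrt{\frac{4Nm}\nu}\le\frac{dX}2+\frac{8a^2Nm}\nu.$$
By (14) and $Nm\le\nu dq/448$,
$$q\,\mathbb E\|e\|^2\ge\frac{a^2dq}{28}-\frac{a^2dq}{56}.$$
Hence $\mathbb E\|e\|^2\ge a^2d/56=dq/(56mN)$. ∎
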